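# Conditions for Exact Optimality of Two-Threshold Quickest Search over Negatively Correlated Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**— An ordered collection of data sequences is searched, one sample at a time, for a sequence generated by a target distribution $F_1$ rather than by $F_0$. A sequence is a target with probability $\epsilon_0$ if its predecessor is not a target, and with probability $\epsilon_1$ if it is. For negative dependence, $\epsilon_1<\epsilon_0$, Heydari, Tajer, and Poor showed that a simple two-threshold rule is first-order asymptotically optimal. This paper proves that the rule is *exactly* Bayes optimal for all sufficiently small sampling costs whenever $\epsilon_0+\epsilon_1\le1$ and $\epsilon_0\le6/7$. The result covers every mutually absolutely continuous pair with an atomless likelihood ratio and finite divergence $D_{\rm KL}(F_1\|F_0)$. The constant $6/7$ cannot be raised to $0.96$, and the restriction to small costs cannot be removed for any negative kernel. Exact optimality at every cost is also proved when the likelihood ratio is symmetric, and when $\epsilon_0-\epsilon_1$ is at most $(1-\epsilon_1)/2$ times the total variation distance between $F_0$ and $F_1$.

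**Index Terms**— Correlated sequences, ladder heights, negative dependence, quickest search, sequential sampling.

## I. INTRODUCTION

A receiver scanning for a vacant band, or an inspector working along a production line, must decide after each measurement whether to accept the current candidate, measure it again, or move on. When neighboring candidates are negatively correlated, evidence against the current one is evidence for the next. It may then pay to keep measuring a candidate that will almost certainly be discarded, and it is not evident that one threshold should govern switching.

For independent sequences the optimal procedure is known. Lai, Poor, Xin, and Georgiadis [1] showed that a sequence should be abandoned when its posterior probability falls below its prior. Brownian observations are treated in [2], mixed observations in [3], and switching costs in [4]. Katehakis, Ross, and Zhao [5] recently proved that the rule of [1] remains optimal when discarded sequences may be revisited. All of these studies assume independence across sequences.

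Another class of problems places a single target among finitely many locations. Castañón [6] obtained exact optimality of an index rule under a symmetry condition on the measurement densities. For a target moving between two sites, threshold optimality was established by MacPhee and Jordan [7] and Li [8], in a model without false alarms.

The closest work is that of Heydari, Tajer, and Poor [9], whose Markov model is used here. Their two-threshold rule abandons a sequence when its posterior falls below the stationary probability of a target. They prove that it is optimal under positive dependence [9, Th. 2] and first-order asymptotically optimal under negative dependence [9, Th. 4]. They also note that it is optimal whenever the costs of staying and switching cross only once, but give no condition ensuring this under negative dependence. For two Gaussian laws with different variances, their computations show one crossing at $(\epsilon_0,\epsilon_1)=(0.75,0.25)$ and three at $(0.98,0.02)$. To our knowledge, no later work supplies such a condition.

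This paper gives three results for homogeneous negative dependence. Call a pair $(F_0,F_1)$ *regular* if the two laws are mutually absolutely continuous, their likelihood ratio has no atoms, and $D_{\rm KL}(F_1\|F_0)<\infty$.

1. If $\epsilon_0+\epsilon_1\le1$ and $\epsilon_0\le6/7$, the rule is exactly optimal for every regular pair once the sampling cost is small enough (Theorem 1). The first condition says that targets are not in the majority in the long run. The second retains more than 95% of those kernels, by area.
2. The rule is exactly optimal at every sampling cost if the likelihood ratio is symmetric, or if the dependence is weak relative to the total variation distance between $F_0$ and $F_1$ (Theorem 2).
3. For each kernel with $\epsilon_0+\epsilon_1\le1$ and $\epsilon_0\ge0.96$, some regular pair makes the rule suboptimal at all small costs. For each negative kernel, some regular pair makes it suboptimal at some cost (Theorem 3).

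Passing to a limiting control problem as the sampling cost vanishes follows Keener [10]. Ladder variables are classical tools in optimal stopping and sequential testing [11], [12]. The counterexamples use one-sided evidence of the kind studied by Che and Mierendorff [13]. The main new ingredient is an inequality for a reflected renewal equation that holds for every atomless ladder-height distribution (Lemma 2).

## II. PROBLEM FORMULATION

### A. Data Model

There are infinitely many sequences, with types $T_i\in\{0,1\}$. Given the types, all samples are independent, and those of sequence $i$ have distribution $F_{T_i}$ and density $f_{T_i}$. The laws $F_0,F_1$ are distinct and not mutually singular. We write $\Lambda=f_1/f_0$, and $\mathbb E_j$ for expectation under $F_j$.

The types form a Markov chain with $\mathbb P(T_1=1)=\epsilon$ and
$$\mathbb P(T_{i+1}=1\mid T_i=j)=\epsilon_j,\qquad 0<\epsilon_1<\epsilon_0<1 .$$
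Throughout, we abbreviate
$$a=\epsilon_0,\quad b=\epsilon_1,\quad \rho=a-b,\quad p=\frac a{1+\rho},\quad q=1-p,\quad \omega=\frac pq=\frac a{1-b},\quad R=\frac{1-b}{1-a}.$$

### B. Sampling Model

The search begins with one sample from the first sequence. After each sample it stops and declares the current sequence a target, samples that sequence again, or discards it and samples the next one.

Let $\pi_t$ be the posterior probability that the current sequence is a target. A switch replaces $\pi$ by
$$\varphi(\pi)=a-\rho\pi ,$$
whose fixed point is $p$. Put $\bar\varphi(\pi)=\max\{\pi,\varphi(\pi)\}$. One sample acts on functions of the posterior through
$$Kg(\pi)=\int g\Big(\frac{\pi f_1}{\pi f_1+(1-\pi)f_0}\Big)\big(\pi f_1+(1-\pi)f_0\big).$$
The operator $K$ fixes affine functions and preserves concavity [9, App. B]. It also preserves monotonicity, because the posterior increases with $\pi$ and $\Lambda$, and $\Lambda$ is stochastically larger under $F_1$ than under $F_0$.

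### C. Performance Criterion

A procedure that takes $\tau$ samples has cost $\mathbb P(\text{error})+c\,\mathbb E\tau$, where $c>0$. It is called *optimal* if it minimizes this cost for every prior $\epsilon\in(0,1)$. By [9, Sec. III], the minimal cost-to-go $G$ is concave and satisfies
$$G(\pi)=\min\{1-\pi,\;V(\pi),\;V(\varphi(\pi))\},\qquad V=c+KG. \tag{1}$$
The minimal total cost is $V(\epsilon)$. The finite-horizon costs are
$$G_0=1-\pi,\qquad V_n=c+KG_{n-1},\qquad G_n=\min\{1-\pi,V_n,V_n\circ\varphi\}. \tag{2}$$
Truncating an optimal procedure and using Markov's inequality gives $0\le G_n-G\le1/(cn)$, so $G$ and $V$ are continuous. Since $G+\pi$ is concave with maximum value $1$ at $\pi=1$, the stopping set is an interval $[\pi_U,1]$.

The *two-threshold rule* $\mathcal S$ of [9] stops when $\pi_t\ge\pi_U$. Otherwise it switches if $\pi_t<p$ and stays if $\pi_t\ge p$.

**Lemma 1:**

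1. Let $g$ be concave and continuous on $[0,1)$ or $[0,1]$, with $g\ge g\circ\varphi$ on $[0,p)$. Then $g$ is nonincreasing to the right of $p$, and $g(\pi)\le g(\varphi(\pi))$ for $\pi>p$. The last inequality is strict if the assumed one is strict.
2. The rule $\mathcal S$ is optimal if and only if
$$(\pi-p)\big(V(\pi)-V(\varphi(\pi))\big)\le0\quad\text{for all }\pi<\pi_U. \tag{3}$$

*Proof:* The chords of $g$ over $[p-s,p+\rho s]$ have nonpositive slope. Letting $s\downarrow0$ gives monotonicity. If $\pi>p$, then $\varphi(\pi)<p<\varphi(\varphi(\pi))<\pi$, so $g(\varphi(\pi))\ge g(\varphi(\varphi(\pi)))\ge g(\pi)$.

Condition (3) says that $\mathcal S$ always attains the minimum in (1). In that case $G(\pi_{t\wedge\tau})+c(t\wedge\tau)$ is a martingale, so $\mathbb E\tau<\infty$ and $\mathcal S$ has cost $V(\epsilon)$. If (3) fails, it fails on an open interval. For a suitable prior, $\pi_1$ falls in that interval with positive probability, and $\mathcal S$ then takes a strictly suboptimal action. ∎

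## III. SMALL SAMPLING COST

In this section the pair $(F_0,F_1)$ is regular. We construct a solution of the limiting form of (1), and then show that its switching structure is already exact at positive costs.

### A. Ladder Representation

Use the normalized odds $r=\pi/(\omega(1-\pi))$, so that $p$ and $a$ correspond to $r=1$ and $r=R$. A sample multiplies $r$ by $\Lambda$, and a switch maps $r$ to $\psi(r)$. This map and an associated weight are
$$\psi(r)=\frac{1-b+br}{1-a+ar},\qquad w(r)=\frac{a-\pi}{\pi}=\frac{(1-a)(R-r)}{r}.$$

For a continuous concave $g$ on $[0,1)$ with $g(0)=0$, define
$$\hat g(r)=\omega g(\pi)/\pi,\qquad A_g(r)=g(\pi)-\pi g'(\pi+).$$
The function $A_g$ is nonnegative and nondecreasing, with $dA_g=-\pi\,g''(d\pi)$. Direct calculation gives
$$\hat g'(r)=-A_g(r)/r^2\ \text{ a.e.},\qquad \widehat{Kg}(r)=\mathbb E_1\hat g(r\Lambda). \tag{4}$$
Consequently,
$$(1+\omega r)(g-Kg)(\pi)=\mathbb E_1\int_1^\Lambda A_g(ru)\frac{du}{u^2}. \tag{5}$$
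If also $g(a)=0$, then
$$A_{g\circ\varphi}(r)=\int_{[\psi(r),R)}w\,dA_g,\qquad r<1. \tag{6}$$
Indeed, with $y=\varphi(\pi)$, the left side of (6) is $g(y)+(a-y)g'(y-)-g(a)$, which equals $-\int_{[y,a)}(a-u)\,g''(du)$.

Consider the products $\Lambda_1\cdots\Lambda_n$ of successive likelihood ratios. Let $W\in(0,1)$ be the first product below $1$ under $F_0$, and $W_+>1$ the first product above $1$ under $F_1$. Both exist almost surely and are atomless, and $\mathbb E\log W_+<\infty$ [14, Sec. XII.2]. Put
$$\alpha=\mathbb E(1-1/W_+),\qquad \eta=\frac{\omega\alpha}{\mathbb E\log W_+}\in(0,\omega]. \tag{7}$$
For a function $A$ on $(0,\infty)$, write
$$I(r)=A(r)-\mathbb EA(rW),\qquad Q(r)=1+\eta r .$$

The next lemma uses nothing about $F_0$ and $F_1$ beyond the stated properties of $W$ and $\eta$.

**Lemma 2:** Let $a+b\le1$ and $a\le6/7$. For every atomless random variable $W\in(0,1)$ and every $\eta\in[0,\omega]$, there are constants $C,\delta>0$ and a nondecreasing right-continuous function $A$, with $0\le A(r)\le Cr$, such that for almost every $r$,
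$$I(r)=Q(r),\qquad r\ge1, \tag{8}$$
$$A(r)=\int_{[\psi(r),R)}w\,dA,\qquad r<1, \tag{9}$$
$$I(r)\le Q(r)-\delta,\qquad r<1. \tag{10}$$

*Proof:* See Appendix A.

Equation (8) corresponds to staying above $p$, and (9) to switching below $p$. Inequality (10) will show that staying below $p$ is strictly worse than switching.

### B. Limiting Cost

**Lemma 3:** Let $a+b\le1$ and $a\le6/7$. There is a continuous concave function $h$ on $[0,1)$ such that $h(0)=0$, the map $z\mapsto\hat h(e^z)$ is Lipschitz, and $v=\alpha+Kh$ is continuous and satisfies
$$h=v\circ\bar\varphi,\qquad v>v\circ\varphi\ \text{ on }[0,p),\qquad v'(p)<0 .$$

*Proof:* See Appendix B.

**Lemma 4:** Under the assumptions of Lemma 3, the functions $v_c=\alpha(V-G(0))/c$ converge to $v$ as $c\to0$, uniformly on compact subsets of $[0,1)$.

*Proof:* See Appendix C.

### C. Switching Rule

**Theorem 1 (Exact Optimality):** Let $(F_0,F_1)$ be regular, and suppose that
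$$\epsilon_1<\epsilon_0\le 6/7,\qquad \epsilon_0+\epsilon_1\le1 .$$
There is $c_0>0$, depending on the pair and the kernel, such that for every $c<c_0$ the function $V-V\circ\varphi$ is positive on $[0,p)$ and negative on $(p,1]$. In particular, the costs of staying and switching cross exactly once, and $\mathcal S$ is optimal.

*Proof:* Since $v$ is concave and $v'(p)<0$, there are $0<p_1<p_2<p$ with $v(p_1)>v(p_2)$. By Lemma 4, $V(p_1)>V(p_2)$ for small $c$. Concavity then makes $V$ strictly decreasing on $[p_2,1]$, so $V>V\circ\varphi$ on $[p_2,p)$.

On $[0,p_2]$, the continuous function $v-v\circ\varphi$ has a positive minimum. Lemma 4 therefore gives $V>V\circ\varphi$ there too, for small $c$. Lemma 1 completes the proof. ∎

In this regime the optimal procedure and $\mathcal S$ coincide. The ratios of delay moments that tend to one in [9, Th. 4] are thus equal to one for all $c<c_0$. The theorem includes, for small $c$, the Gaussian example of [9] with kernel $(0.75,0.25)$. Comparing Bayes costs also gives the following.

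**Corollary 1 (Expected Delay):** Under the assumptions of Theorem 1, for $c<c_0$ and any prior, $\mathcal S$ has the least expected delay among all procedures whose error probability does not exceed its own.

## IV. ARBITRARY SAMPLING COST

Regularity is not needed in this section. Call the pair *symmetric* if $f_1/f_0$ under $F_0$ has the same law as $f_0/f_1$ under $F_1$. Two translates of an even density, such as a Gaussian or Laplace density, form a symmetric pair. Let $d_{\rm TV}=\int(f_1-f_0)^+$.

**Theorem 2 (Switching Rule):** Let $\epsilon_1<\epsilon_0$. Suppose that the pair is symmetric, or that
$$\epsilon_0-\epsilon_1\le\tfrac12(1-\epsilon_1)\,d_{\rm TV}. \tag{11}$$
Then $\mathcal S$ is optimal for every $c>0$. The switching threshold $p$ is also optimal at every finite horizon.

*Proof:* See Appendix D.

Together with [9, Th. 2], this determines the optimal switching rule for symmetric pairs under every homogeneous kernel.

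## V. LIMITS OF THE THRESHOLD RULE

The next theorem shows that Theorem 1 needs both a bound on the dependence and a bound on the cost.

**Theorem 3 (Suboptimality):** Let $\epsilon_1<\epsilon_0$.

1. If
$$\log\frac{1-\epsilon_1}{1-\epsilon_0}>1+\frac1{\epsilon_0}+\frac{\epsilon_0}{1-\epsilon_1}, \tag{12}$$
there is a regular pair for which $\mathcal S$ fails to be optimal at every sufficiently small $c$.
2. For every such kernel, whether or not (12) holds, there are a regular pair and a cost $c$ for which $\mathcal S$ is not optimal.

*Proof:* See Appendix E.

If $\epsilon_0+\epsilon_1\le1$ and $\epsilon_0\ge0.96$, the left side of (12) is at least $\log24>3.17$ and the right side is below $3.05$. Thus $6/7$ cannot be replaced by $0.96$ in Theorem 1. By part 2, the kernels covered by [9, Th. 2] are the only ones for which $\mathcal S$ is optimal for all pairs and all costs.

## VI. CONCLUSION

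For regular pairs and negative kernels with $\epsilon_0+\epsilon_1\le1$, the two-threshold rule is exactly optimal at small sampling costs when $\epsilon_0\le6/7$, and can fail at all small costs when $\epsilon_0\ge0.96$. For symmetric pairs it is optimal for every negative kernel and every cost.

The exact boundary between $6/7$ and $0.96$ is not determined here, and the proof gives no explicit value of $c_0$. When $\epsilon_0+\epsilon_1>1$, only Theorems 2 and 3 apply. Non-homogeneous kernels are not treated.

## APPENDIX A: PROOF OF LEMMA 2

*Step 1: Properties of $\psi$.* Write $\psi(r)=N_r/D_r$, where $N_r=1-b+br$ and $D_r=1-a+ar$. For $0<r\le1$,
$$\rho\le1-b\le N_r\le1,\qquad r\le D_r,\qquad N_r-D_r=\rho(1-r),\qquad w(\psi(r))=\frac{\rho r}{N_r}. \tag{13}$$
The assumption $a+b\le1$ gives $\eta\le\omega\le1$ and $ab\le(1-a)(1-b)$. The latter inequality shows that
$$\kappa(r)=-\frac{r\psi'(r)}{\psi(r)}=\frac{\rho r}{N_rD_r}$$
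is nondecreasing on $(0,1]$, with $\kappa(1)=\rho<1$. Since $\log\psi(r)=\int_r^1\kappa(x)\,dx/x$, it follows that on $(0,1]$
$$r\psi(r)\text{ is increasing},\qquad \psi(r)\le1/r,\qquad \psi(rr')\le\psi(r)\psi(r'). \tag{14}$$
Let $\chi:[1,R)\to(0,1]$ be the inverse of $\psi$.

*Step 2: An integral bound.* Put $j(x)=w(\psi(x))|\psi'(x)|=\rho^2x/(N_xD_x^2)$ and $\beta=0.995$. We show that
$$\eta\int_{\theta z}^zj(x)\,dx\le\beta(1-\theta),\qquad 0\le\theta\le1,\quad 0<z\le1. \tag{15}$$
From $\eta\le a/(1-b)$ and $\rho\le a(1-b)$ we get $\eta j(x)\le a^3x/D_x^2$. This bound increases with $a$, and $D_{zx}\ge zD_x$. The left side of (15) is therefore at most $\int_\theta^1j_0$, where
$$j_0(x)=\frac{216\,x}{7(1+6x)^2}.$$
For $\theta\le0.06$, (15) follows from
$$\int_0^1j_0=\tfrac67\big(\log7-\tfrac67\big)<0.934<0.94\,\beta .$$
The function $j_0$ is unimodal and $j_0(0.06)>1$. Hence, on $[0.06,1]$, the function $\theta\mapsto\int_\theta^1(j_0-\beta)$ first decreases and then increases. It is nonpositive at both endpoints, which proves (15).

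*Step 3: Equations (8) and (9) imply (10).* Suppose that a nonnegative, nondecreasing, right-continuous $A$ satisfies (8) and (9) at every point. We prove (10) at every point, with
$$\delta=(1-\beta)(1-\mathbb EW).$$
Let $\Gamma(x)=\mathbb P(W<x)$, so that $I(r)=\int_{(0,r]}\Gamma(x/r)\,dA(x)$. Equation (9) says that $dA$ on $(0,1)$ is the image under $\chi$ of $w\,dA$ on $(1,R)$.

Fix $z\in(0,1)$ and put $s=\psi(z)>1$. Define
$$k(x)=w(sx)\,\Gamma\big(\chi(sx)/z\big)\quad\text{for }1\le x<R/s,$$
with $k=0$ elsewhere, and let
$$M(t)=\int k(x/t)\,dA(x).$$
By (9), $M(s)=I(z)$. We keep $k$ fixed and apply a maximum principle in $t$.

By (8), $dI=\eta\,dr$ on $(1,\infty)$. Integrating $k(\cdot/t)$ against this measure and using (15), we obtain for $t>1$
$$M(t)-\mathbb EM(tW)=\eta t\int k(x)\,dx=\frac{\eta t}s\,\mathbb E\int_{zW}^zj(x)\,dx\le\frac{\beta t}s(1-\mathbb EW).$$
Let $W_1,W_2,\dots$ be independent copies of $W$, and let $T$ be the first of $sW_1,\,sW_1W_2,\dots$ that is at most $1$. Almost surely $T$ exists and $T<1$. The function $M(t)-\beta t/s$ is bounded on $(0,s]$, so optional stopping gives
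$$I(z)\le\beta+\mathbb E\big[M(T)-\beta T/s\big]. \tag{16}$$
We claim that
$$M(t)\le t/s+\eta z,\qquad 0<t<1. \tag{17}$$
Since $T/s\le W_1$, (16) and (17) give $I(z)\le\beta+\eta z+(1-\beta)\mathbb EW=Q(z)-\delta$, as required.

To prove (17), put $y=t/s$ and $u=\psi(t)>1$, and define
$$X=\int_{(0,1]}\Gamma(x/u)\,dA(x),\qquad X'=\int_{(1,u]}\Gamma(x/u)\,dA(x),$$
$$\lambda_1=\frac{(Ry-1)^+}{R-1},\qquad \lambda_2=w(s)w(u)=\frac{\rho^2zt}{N_zN_t}.$$
By (8), $X+X'=1+\eta u$ and $X\le I(1)=1+\eta$. The integrand of $M(t)$ is supported on $t\le x<Ry$, and we split this range at $1$.

For $1\le x<Ry$ we have $w(x/y)/w(x)=(Ry-x)/(R-x)\le\lambda_1$. Also, by (14),
$$\psi\big(\chi(x)z/u\big)\le xs\,\psi(1/u)\le xsu\le x/y,$$
so $\chi(x/y)/z\le\chi(x)/u$. Thus $k(x/t)\le\lambda_1w(x)\Gamma(\chi(x)/u)$. By (9) and $w(1)=\rho<1$, this range contributes at most $\lambda_1X$.

For $t\le x<\min\{1,Ry\}$, the formula for $w$ and (13) give
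$$w(sx/t)\le(t/x)\,w(s),\qquad w(\psi(x))\le(x/t)\,w(u).$$
Monotonicity of $r\psi(r)$ gives $\chi(sx/t)/z\le t/x\le\psi(x)/u$. Thus $k(x/t)\,w(\psi(x))\le\lambda_2\Gamma(\psi(x)/u)$. By (9), this range contributes at most $\lambda_2X'$. Altogether,
$$M(t)\le\lambda_1X+\lambda_2X'.$$

If $\lambda_1\le\lambda_2$, then $M(t)\le\lambda_2+\eta\lambda_2u$. This proves (17), because (13) gives
$$\lambda_2=y\,\frac{\rho^2z}{N_tD_z}\le y,\qquad \lambda_2u=z\,\frac{\rho^2t}{N_zD_t}\le z .$$

If $\lambda_1>\lambda_2$, then $M(t)\le\lambda_1(1+\eta)+\eta\lambda_2(u-1)$ and $\lambda_1=1-(1-b)(1-y)/\rho$. By (13),
$$1-z\le\frac{1-1/s}\rho,\qquad \lambda_2(u-1)=\frac{\rho^3zt(1-t)}{N_zN_tD_t}\le\frac{1-t}s .$$
These two quantities sum to at most $(1-y)/\rho$. Therefore
$$M(t)-y-\eta z\le\frac{1-y}\rho\big[\rho+\eta-(1+\eta)(1-b)\big]=\frac{1-y}\rho\,(a+\eta b-1)\le0 .$$
This completes the proof of (17).

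*Step 4: Existence when $-\log W$ has a bounded density $f$.* We seek $dA$ as an atom of mass $n_0$ at $1$ plus $m(x)\,dx/x$, where
$$m(x)=w(\psi(x))\,\kappa(x)\,m(\psi(x))\quad(x<1),$$
$$m(x)=\mathbb Em(xW)+n_0f(\log x)+\eta x\quad(x>1).$$
Iterate the second equation until its argument falls below $1$, and then apply the first. This gives $m=m_0+\mathcal Tm$ on the bounded Borel functions on $(1,R)$. The operator $\mathcal T$ is positive with norm at most $\rho^2$. The function $m_0$ is bounded and linear in $(n_0,\eta)$ with nonnegative coefficients.

There is thus a unique solution, linear in $(n_0,\eta)$ and nonnegative when $n_0\ge0$. The same iteration extends it to $x\ge R$. The resulting $A$, with $A(0+)=0$, satisfies (9) and $I(r)=I(1)+\eta(r-1)$ for $r\ge1$.

Moreover, $I(1)=n_0I_1+\eta I_2$ with constants $I_1\ge1$ and $I_2\ge0$. Hence (8) holds for
$$n_0(\eta)=(1+\eta-\eta I_2)/I_1 .$$
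Whenever $n_0(\eta)\ge0$, Step 3 applies and gives $n_0(\eta)=I(1)-I(1-)\ge\delta$. Since $n_0(0)>0$, continuity forces $n_0(\eta)\ge\delta$ on all of $[0,\omega]$. So $A$ is nondecreasing and (8)–(10) hold.

*Step 5: Growth and general $W$.* By (9) and (13),
$$A(r)\le\min\{r,\rho\}\,A(R),\qquad r<1. \tag{18}$$
For $r\ge1$ we have $Q(r)\le2r$, and iterating (8) gives
$$A(r)\le\frac{2r}{1-\mathbb EW}+\rho A(R).$$
Taking $r=R$ bounds $A(R)$. Thus $A(r)\le Cr$, where $C$ depends only on the kernel and on an upper bound below $1$ for $\mathbb EW$.

For general atomless $W$, apply Step 4 to $We^{-U/n}$, with $U$ independent and uniform on $(0,1)$. The constants $C$ and $\delta$ can be chosen independently of $n$. By Helly's theorem, a subsequence of the solutions converges to a nondecreasing right-continuous $A$ at its continuity points. For each $r$, the point $rW$ is almost surely a continuity point. Bounded convergence passes (8) and (10) to the limit. Weak convergence and $w(R)=0$ do the same for (9). In each case at most countably many $r$ are excluded. ∎

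## APPENDIX B: PROOF OF LEMMA 3

Take $A$ from Lemma 2, with the ladder variable $W$ and with $\eta$ as in (7). Define $h$ by $h(0)=0$ and
$$\hat h(r)=\int_r^RA(x)\frac{dx}{x^2}.$$
Then $A_h=A$, so $h$ is concave, and $h(a)=0$. The bound $A(r)\le Cr$ makes $\hat h(e^z)$ Lipschitz and $h$ continuous at $0$.

By (4), (6), and (9), $(h-h\circ\varphi)/\pi$ is constant on $(0,p]$. It vanishes at $p$, so
$$h=h\circ\varphi\quad\text{on }[0,p]. \tag{19}$$
Regularity gives $\mathbb E_1|\log\Lambda|<\infty$. By (4), $v=\alpha+Kh$ is then finite and continuous on $[0,1)$. It is differentiable on $(0,1)$, since $\hat h$ is differentiable off a countable set and $\Lambda$ is atomless.

We use the Wiener–Hopf factorization [14, Sec. XII.3]. If a random walk has an atomless step law $\mu$, and $\mu_+,\mu_-$ are the possibly defective laws of its first ascending and descending ladder heights, then
$$\delta_0-\mu=(\delta_0-\mu_+)*(\delta_0-\mu_-),$$
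where $\delta_0$ is the unit mass at zero. Apply this to $\log\Lambda$ under $F_1$. Then $\mu_+$ is the law of $\log W_+$, and a change of measure gives $\int g\,d\mu_-=\mathbb E[Wg(\log W)]$.

The function $\ell(r)=\hat h(r)-\mathbb E[W\hat h(rW)]$ has derivative $-I(r)/r^2$ almost everywhere. Hence
$$\hat h(r)-\mathbb E_1\hat h(r\Lambda)=\ell(r)-\mathbb E\ell(rW_+)=\mathbb E\int_r^{rW_+}I(x)\frac{dx}{x^2}.$$
With $Q$ in place of $I$, the last expression equals $\alpha/r+\alpha\omega=\alpha\omega/\pi$ by (7). Therefore
$$v(\pi)-h(\pi)=\frac\pi\omega\,\mathbb E\int_r^{rW_+}\big(Q(x)-I(x)\big)\frac{dx}{x^2}.$$

By (8), $v=h$ on $[p,1)$, and (19) then gives $h=v\circ\bar\varphi$. By (10), for $0<\pi<p$,
$$v(\pi)-v(\varphi(\pi))=v(\pi)-h(\pi)\ge\frac{\pi\delta}\omega\,\mathbb E\min\{r(W_+-1),\,1-r\}>0 .$$
At $\pi=0$ the difference equals $\alpha>0$. Finally, dividing the last display by $p-\pi$ and letting $\pi\uparrow p$ gives $-(1+\rho)v'(p)>0$. ∎

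## APPENDIX C: PROOF OF LEMMA 4

Let $c\le a$ and $h_c=\alpha(G-G(0))/c$, so that $v_c=\alpha+Kh_c$. Constants $C$ below do not depend on $c$.

*Step 1: Oscillation.* This step holds for every negative kernel. Jensen's inequality gives $G\le V\le c+G$. Since $V(0)=c+G(0)$ and $V(a)\le1$, (1) gives $G(0)=V(a)<V(0)$. By concavity, $V\ge V(a)$ on $[0,a]$ and $V$ is nonincreasing on $[a,1]$. Hence
$$G=\min\{1-\pi,V\}\ \text{ is nonincreasing on }[a,1]. \tag{20}$$

Fix $\pi^\circ\in(a,1)$. Choose $N$ so that $N$ samples from $F_1$ raise the prior $b$ to at least $\pi^\circ$ with probability at least $1/2$. Consider the procedure that repeatedly switches and takes $N$ samples until the posterior reaches $\pi^\circ$, and then continues optimally. Each attempt succeeds with conditional probability at least $b/2$. By (20),
$$\max G\le G(\pi^\circ)+2Nc/b. \tag{21}$$
Since $G(\pi^\circ)\le1-\pi^\circ$ and $\pi^\circ$ is arbitrary, $\max G\to0$. Hence $\pi_U\to1$ as $c\to0$.

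*Step 2: Compactness.* Let $\pi^\circ$ correspond to $r=2R$. We have $G(0)\ge G(a)\ge G(\pi^\circ)$, so concavity and (21) bound $h_c$ and $v_c$ uniformly on $[0,\pi^\circ]$. The concave functions $v_c$ are therefore uniformly Lipschitz on $[b,a]$. Since $v_c(a)=0$,
$$h_c(\pi)\le v_c(\varphi(\pi))\le C\pi .$$
The nonincreasing function $\hat h_c$ is thus uniformly bounded on $(0,2R]$. With $A_c=A_{h_c}$, (4) gives
$$A_c(r)\le2r\big(\hat h_c(r)-\hat h_c(2r)\big)\le Cr,\qquad r\le1 .$$

For larger $r$, choose $\gamma>1$ with $\mathbb P_1(\Lambda\ge\gamma^2)>0$. Use (5), the bound $h_c-Kh_c\le\alpha$, and $\mathbb E_1(1/\Lambda)=1$ to get
$$\alpha(1+\omega r)\ge\mathbb E_1\int_1^\Lambda\big(A_c(ru)-A_c(r)\big)\frac{du}{u^2}\ge\mathbb P_1(\Lambda\ge\gamma^2)\,\frac{\gamma-1}{\gamma^2}\,\big(A_c(\gamma r)-A_c(r)\big).$$
The second inequality holds because the inner integral is nonnegative for every value of $\Lambda$. Summing over $r=1,\gamma,\gamma^2,\dots$ gives $A_c(r)\le Cr$ for all $r$.

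Thus the functions $\hat h_c(e^z)$ are uniformly Lipschitz, and $h_c$ and $v_c-\alpha$ are uniformly $O(\pi)$ near $0$. By the Arzelà–Ascoli theorem and dominated convergence, every sequence $c\to0$ has a subsequence along which $h_c\to\tilde h$ and $v_c\to\tilde v=\alpha+K\tilde h$, uniformly on compact subsets of $[0,1)$. From (1), (20), and $\pi_U\to1$,
$$\tilde h=\min\{\tilde v,\tilde v\circ\varphi\},\qquad \tilde h=\tilde v\ \text{ on }[a,1).$$
It remains to show that $d=\tilde h-h$ vanishes.

*Step 3: The function $d$ has a finite limit at $1$.* The function $u(z)=\hat d(e^z)$ is Lipschitz. Hence $e(z)=u(z)-\mathbb E_1u(z+\log\Lambda)$ is bounded. It vanishes for $z\ge\log R$, because $d=Kd$ on $[a,1)$.

Let $L_n=\log(\Lambda_1\cdots\Lambda_n)$ and $\varrho=\int\sqrt{f_0f_1}<1$. Markov's inequality gives
$$|\mathbb E_1e(z+L_n)|\le\|e\|_\infty\sqrt R\,\exp(-z/2)\,\varrho^n .$$
By telescoping, $u_\infty(z)=\lim_n\mathbb E_1u(z+L_n)$ exists, and $u(z)-u_\infty(z)\to0$ as $z\to\infty$. The function $u_\infty$ is Lipschitz and solves $u_\infty(z)=\mathbb E_1u_\infty(z+\log\Lambda)$.

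The Choquet–Deny theorem [14, Sec. XI.9] states that bounded continuous solutions of this equation are constant when the step law is nonarithmetic. Applied to each difference $u_\infty(\cdot+t)-u_\infty$, it shows that $u_\infty$ is affine. Since $\mathbb E_1\log\Lambda>0$, the slope is zero. So $d$ extends continuously to $[0,1]$.

*Step 4: Uniqueness.* For $\pi<1$, let $\pi'\in\{\pi,\varphi(\pi)\}$ minimize $\tilde v$. Then
$$d(\pi)\le Kd(\bar\varphi(\pi)),\qquad d(\pi)=Kd(\pi')+\big[v(\pi')-v(\bar\varphi(\pi))\big].$$
By Lemmas 1 and 3, the bracket is positive unless $\pi'=\bar\varphi(\pi)$.

Suppose $d$ attains its maximum or its minimum at some $\pi<1$. The first relation, for a maximum, or the second, for a minimum, gives $d(\pi)=Kd(\bar\varphi(\pi))$. The same extreme value is then attained at almost every posterior reached from $\bar\varphi(\pi)$, and hence at a point larger than $\pi$.

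So the largest maximizer and the largest minimizer of $d$ both equal $1$. Thus $d$ is constant, and $d(0)=0$ gives $d=0$. ∎

## APPENDIX D: PROOF OF THEOREM 2

For $x\in[p,1]$, let $B_x=K(\bar\varphi-x)^+$. We first show that it suffices to prove
$$B_x(\pi)\le B_x(\varphi(\pi)),\qquad \pi\le p. \tag{22}$$

Assume (22). We prove by induction that $V_n\ge V_n\circ\varphi$ on $[0,p]$. This holds for $V_1=c+1-\pi$. If it holds for $V_n$, Lemma 1 and (2) give
$$G_n=U-(U+\pi-1)^+,\qquad U=V_n\circ\bar\varphi .$$
On $[p,1]$, $V_n$ is continuous, concave, and nonincreasing. It is therefore a uniform limit of constants minus nonnegative combinations of the functions $(\pi-x)^+$ with $x\ge p$. By (22), $KU\ge(KU)\circ\varphi$ on $[0,p]$.

Next, $G_{n-1}+\pi$ is concave and maximal at $1$, so it is nondecreasing, and so is $V_n+\pi$. Since $U$ is nondecreasing on $[0,p]$, the function $U+\pi$ is nondecreasing on $[0,1]$. Hence $K(U+\pi-1)^+$ is nondecreasing, which completes the induction. Letting $n\to\infty$ and applying Lemma 1 gives both assertions of the theorem.

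For $x\ge a$, (22) holds because $(\bar\varphi-x)^+$ is nondecreasing. For $p\le x<a$, write $x=\varphi(x')$ with $0<x'\le p$. Then
$$(\bar\varphi(\pi)-x)^+=(\pi-x)^++\rho(x'-\pi)^+. \tag{23}$$
Fix $\pi\le p$ and put $y=\varphi(\pi)$.

*Case 1 (Weak Dependence):* The function $g=K(\cdot-x)^+$ is convex with $g(0)=0$, so $g(y)-g(\pi)\ge(y-\pi)g(p)/p$. Since $x<a$,
$$\frac{g(p)}p\ge\int\big((1-a)f_1-(1-b)f_0\big)^+\ge(1-b)d_{\rm TV}-\rho .$$
The function $K(x'-\cdot)^++\pi$ is nondecreasing. Therefore
$$B_x(y)-B_x(\pi)\ge(y-\pi)\big((1-b)d_{\rm TV}-2\rho\big),$$
which is nonnegative under (11).

*Case 2 (Symmetric Pair):* Put $m(u,v)=\min\{u,v\}\,(1-\max\{u,v\})$ and
$$\Delta(u,v)=K(\cdot-v)^+(u)-(u-v)^+=K(v-\cdot)^+(u)-(v-u)^+ .$$
For $u\le v$, direct calculation gives
$$\Delta(u,v)=\int\big[(f_1-f_0)\,m(u,v)-f_0\,|u-v|\big]^+. \tag{24}$$
For $u>v$, the same formula holds with $f_0$ and $f_1$ interchanged. By symmetry, (24) holds in both cases.

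Since $\bar\varphi(y)=\bar\varphi(\pi)$, (23) reduces (22) to
$$\Delta(y,x)+\rho\Delta(y,x')\ge\Delta(\pi,x)+\rho\Delta(\pi,x'). \tag{25}$$
We compare the integrands pointwise. They all vanish where $f_1\le f_0$. Elsewhere, write them as $P_1^+,P_2^+,P_3^+,P_4^+$, in the order of (25) and including the factors $\rho$. It suffices to show that
$$P_1\ge P_3,\qquad P_1\ge P_4,\qquad P_1+P_2\ge P_3+P_4 .$$

Write $\pi=p-s$ and $x'=p-t$, so that $y=p+\rho s$ and $x=p+\rho t$. The coefficients of $-f_0$ in $P_1,\dots,P_4$ are
$$\rho|s-t|,\qquad \rho(\rho s+t),\qquad s+\rho t,\qquad \rho|s-t| .$$
These terms respect all three comparisons. For the coefficients of $f_1-f_0$, we use $q-\rho p=1-a>0$.

- If $t\ge s$, then $m(y,x)=y(1-x)\ge m(\pi,x)$. If $t<s$, then $m(y,x)\ge p(q-\rho s)\ge q(p-s)\ge m(\pi,x)$.
- For $u\le v$ we have $\varphi(v)(1-\varphi(u))\ge a(1-b)\,u(1-v)\ge\rho\,u(1-v)$. Hence $m(y,x)\ge\rho\,m(\pi,x')$.
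- Expanding, for either order of $s$ and $t$, gives
$$m(y,x)+\rho m(y,x')-m(\pi,x)-\rho m(\pi,x')=(1+\rho)(1-a)s\ge0 .$$

This proves (25). ∎

## APPENDIX E: PROOF OF THEOREM 3

*Part 1.* Let $\xi>0$ be small and let $f_0=1$ on $(0,1)$. Let $f_1$ increase linearly from $\xi^2/2$ to $\xi^2$ on $(0,\theta)$, and from $1+\xi/2$ to $1+\xi$ on $(\theta,1)$, with $\theta$ chosen so that $\int f_1=1$. This pair is regular. Put
$$\lambda=\mathbb E_1(1-1/\Lambda)^+=\mathbb E_1(1/\Lambda-1)^+ .$$

By Step 1 of Appendix C, $\pi_U>a$ for all small $c$. Suppose that $\mathcal S$ is optimal at such a cost, and let $g=\lambda(G-G(0))/c$ and $A=A_g$. By (3),
$$g=g\circ\varphi\ \text{ on }[0,p],\qquad g-Kg=\lambda\ \text{ on }[p,a].$$
In particular $g(a)=0$, and (6) gives (9) and hence (18). Concavity gives $g'(p+)\le g'(p-)=-\rho g'(p+)$, so $g'(p+)\le0$.

Splitting (5) according to whether $\Lambda>1$ yields
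$$1+\omega r=A_+(r)-A_-(r),\qquad 1\le r\le R .$$
Here $A_+(r)$ is an average of $A$ over $[r,(1+\xi)r]$. The term $A_-(r)$ is an average over $(0,r]$ that gives $[\xi r,r]$ weight at most $(\xi^{-1}-1)/(\xi^{-2}-1)\le\xi$. By (18), for $\xi R<1$,
$$0\le A_-(r)\le\xi A(R)+A(\xi R)\le(1+R)\,\xi A(R).$$
Taking $r=R$ shows that $A(R)=O(1)$ as $\xi\to0$. It follows that
$$A(1)\le1+\omega+O(\xi),\qquad A(r)\ge1+\omega r-O(\xi)\ \text{ on }[1+\xi,R],$$
with constants depending only on the kernel. Using (4), $\hat g(R)=0$, and $\omega R=a/(1-a)$, we find
$$g'(p+)=\frac1\omega\Big[\int_1^RA(r)\frac{dr}{r^2}-(1+\omega)A(1)\Big]\ge\log R-1-\frac1a-\omega-O(\xi).$$
By (12) this is positive for small $\xi$, independently of $c$. This contradicts $g'(p+)\le0$.

*Part 2.* First let $F_0$ be uniform on $(0,1)$, and let $F_1$ mix $F_0$, with weight $1-\xi$, and the uniform law on $(1,2)$, with weight $\xi$. From $\pi$, one sample moves the posterior to $1$ with probability $\xi\pi$. Otherwise it moves to a point $\pi^-\in[\pi-\xi,\pi]$.

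Fix $\gamma\in(pq,\,p(1-b))$ and $\pi_0<p$ with $\pi_0(1-b)>\gamma$. Set $c=\gamma\xi$, with $\xi$ small, and suppose that (3) holds.

If $\pi_U>p+\xi$, then $\mathcal S$ started at $p$ samples only at priors in $[p,p+\xi]$ until the posterior reaches $1$. Hence $G(p)\ge\gamma/(p+\xi)>q$, contradicting (1). So $\pi_U\le p+\xi$.

For small $\xi$, every posterior reached from $\varphi(\pi_0)$ then lies in the stopping set. Thus
$$V(\varphi(\pi_0))=c+1-\varphi(\pi_0)<1-\pi_0 ,$$
and in particular $\pi_0<\pi_U$. Since $G\le c+1-\varphi$ and $K\varphi=\varphi$,
$$V(\pi_0)\le c+(1-\xi\pi_0)\big(c+1-\varphi(\pi_0^-)\big)\le2c+1-\varphi(\pi_0)-\xi\pi_0(1-b)<V(\varphi(\pi_0)).$$
This contradicts (3).

Hence, for this pair and cost, some $\pi$ satisfies both strict inequalities
$$\min\{V(\pi),V(\varphi(\pi))\}<1-\pi,\qquad (\pi-p)\big(V(\pi)-V(\varphi(\pi))\big)>0 .$$
Each $V_n$ depends continuously on $(F_0,F_1)$ in total variation, since it is an infimum of costs of procedures using at most $n$ samples. The bound $0\le G_n-G\le1/(cn)$ gives the same continuity for $V$.

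Approximate $f_0$ and $f_1$ in $L^1$ by distinct polynomial densities that are positive on $[0,2]$. Such a pair is regular, and both strict inequalities persist. By Lemma 1, $\mathcal S$ is not optimal. ∎

## REFERENCES

[1] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[2] E. Bayraktar and R. Kravitz, "Quickest search over Brownian channels," arXiv:1201.1662.

[3] J. Geng, W. Xu, and L. Lai, "Quickest search over multiple sequences with mixed observation," arXiv:1312.2287.

[4] M. Ubl, B. D. Robinson, and M. T. Hale, "Anomaly search over many sequences with switching costs," arXiv:2303.09647.

[5] M. N. Katehakis, S. M. Ross, and T. Zhao, "Finding a population having the better distribution: Theory and sequential search," arXiv:2612.41060.

[6] D. A. Castañón, "Optimal search strategies in dynamic hypothesis testing," *IEEE Trans. Syst., Man, Cybern.*, vol. 25, no. 7, 1995.

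[7] I. M. MacPhee and B. P. Jordan, "Optimal search for a moving target," *Probab. Eng. Inf. Sci.*, vol. 9, 1995.

[8] Y. Li, "A proof of Ross's conjecture for two-site moving-target search," arXiv:2608.09368.

[9] J. Heydari, A. Tajer, and H. V. Poor, "Quickest linear search over correlated sequences," *IEEE Trans. Inf. Theory*, vol. 62, no. 10, 2016.

[10] R. Keener, "Second order efficiency in the sequential design of experiments," *Ann. Statist.*, vol. 12, no. 2, 1984.

[11] D. A. Darling, T. Liggett, and H. M. Taylor, "Optimal stopping for partial sums," *Ann. Math. Statist.*, vol. 43, 1972.

[12] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, vol. 5, no. 1, 1977.

[13] Y.-K. Che and K. Mierendorff, "Optimal dynamic allocation of attention," *Amer. Econ. Rev.*, vol. 109, no. 8, 2019.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.
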